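# The Exact Social Cost of Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An institution that hardens its classifier against gaming makes qualified people pay more to be accepted. Milli, Miller, Dragan and Hardt proved this qualitatively, for deterministic classifiers and for costs that depend only on the likelihood of a positive label.

We bound the trade-off between accuracy and social burden for every cost function. For a class of multidimensional costs that we call conjunctive, the bound is exact, and gains in accuracy along the efficient frontier raise or maintain the burden of every individual. On finite feature spaces, when groups may differ in cost, these conclusions hold for no larger class. We also determine the trade-off for randomized classifiers under a range of costs in any dimension.

## 1 Introduction

People who are subject to a published decision rule adapt to it. A lender or an admissions office can respond by demanding more, but qualified applicants must then meet the higher demand too.

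Milli et al. [12] named the resulting cost the *social burden*. They assume that costs are *outcome monotonic*, so that the cost of moving between two feature vectors depends only on their likelihoods of a positive label. Every classifier is then equivalent to a threshold on that likelihood. Their main theorem states that accuracy is quasiconcave in the threshold, while social burden is non-decreasing and changes whenever accuracy does.

This assumption makes the problem one-dimensional. It excludes, for instance, two equally creditworthy borrowers who are weak in different respects. The theorem also does not say how much burden a given accuracy requires, and it does not cover randomized rules. Braverman and Garg [2] later characterized the best randomized rule in one dimension when manipulation costs weigh at least as much as errors. They noted that their result fails for smaller weights.

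In this work, we address these limitations by asking what one individual must spend to prove that she is not another. If a qualified person cannot distinguish herself from an unqualified one within some budget, then every classifier either accepts the second or demands more than that budget from the first. Matching such pairs gives a lower bound on the loss, and we determine when the bound is exact.

### 1.1 Our Contributions

1. We prove a quantitative trade-off for arbitrary costs and show that it is exact for *conjunctive* costs (Theorem 3.1). These include all outcome monotonic costs, bottleneck costs on any number of features, and every metric cost once the institution can require a fee. For such costs, the most accurate classifier is the worst Pareto-optimal choice for every individual.
2. For finite instances with conjunctive costs, we compute in polynomial time one score whose thresholds are optimal for all weights on social burden (Theorem 3.2).
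3. We prove a converse. On a finite feature space, each conclusion of Theorem 3.1 for conjunctive costs fails for every other cost, once groups may differ by a cost multiplier (Theorem 4.1).
4. We give an optimal transport formula for the best randomized classifier, valid for every weight (Theorem 5.1). It covers linear costs, linear bottleneck costs with monotone likelihoods, and metric costs with a fee.

## 2 Model

**Strategic classification.** An individual has a type $X$ in a standard Borel space $\mathcal X$ and a label $Y\in\{0,1\}$. Let $P$ be the law of $X$, let $\ell(x)=\mathbb P(Y=1\mid X=x)$, and let $p=\mathbb P(Y=1)$. As in [12], we assume $\ell>0$.

Type $x$ can present any feature vector $z\in\mathcal Z$ at cost $c(x,z)\in[0,\infty)$. Every type has a vector of zero cost, and each $c(\cdot,z)$ is $P$-integrable. The model of [12] has $\mathcal Z=\mathcal X$. Separating the two sets allows people with the same features to have different costs.

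A classifier is a map $f:\mathcal Z\to\{0,1\}$ whose *individual burden*
$$b_f(x)=\min_{z:f(z)=1}c(x,z)$$
is attained for every $x$ and is measurable. For finite $\mathcal Z$, this excludes only the rule that accepts nothing. Acceptance is worth $1$, so type $x$ is accepted exactly when $b_f(x)\le1$.

The *institutional utility* is $\mathcal U_\Delta(f)=\mathbb P(\mathbb I\{b_f(X)\le 1\}=Y)$. It is at most $\mathcal U^*=\mathbb E\max\{\ell(X),1-\ell(X)\}$, and we call the difference the *regret*.

**Social burden.** Following [12], the social burden is $\mathcal B_+(f)=\mathbb E[b_f(X)\mid Y=1]$.

**Definition 2.1 (Efficiency).** For a weight $\lambda>0$, the loss of $f$ is
$$\mathcal L_\lambda(f)=\mathcal U^*-\mathcal U_\Delta(f)+\lambda p\,\mathcal B_+(f).$$
A classifier is *$\lambda$-efficient* if it minimizes $\mathcal L_\lambda$, and *Stackelberg* if it maximizes $\mathcal U_\Delta$. It is *Pareto-optimal* if no classifier improves one of $\mathcal U_\Delta$ and $\mathcal B_+$ without worsening the other.

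Define the measures
$$P_+=\ell P,\qquad \mu_+=(2\ell-1)^+P,\qquad \mu_-=(1-2\ell)^+P.$$
The regret equals $\mu_-(b_f\le1)+\mu_+(b_f>1)$. On pairs $(x,t)$ consisting of a type and a budget $t>0$, define
$$\nu_\lambda=\mu_+\otimes\delta_1+\lambda\,P_+\otimes\mathrm{Leb}.$$
Since $p\,\mathcal B_+(f)=\int b_f\,dP_+$, we obtain
$$\mathcal L_\lambda(f)=\mu_-\{w:b_f(w)\le1\}+\nu_\lambda\{(x,t):b_f(x)>t\}.\tag{1}$$

**Assumptions on the cost function.** Our main condition says that an individual who can meet either of two demands can, for the larger of the two costs, meet a single demand that is at least as hard as both for everyone.

**Definition 2.2 (Conjunctive cost).** A cost is *conjunctive* if for all $x\in\mathcal X$ and $z,z'\in\mathcal Z$ there is $z''\in\mathcal Z$ such that
$$c(w,z'')\ge\max\{c(w,z),c(w,z')\}\quad\text{for all }w\in\mathcal X,$$
with equality at $w=x$.

The vector $z''$ may depend on $x$, and the definition does not involve the labels.

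**Example 2.1 (One-dimensional costs).** Under an outcome monotonic cost, one of the functions $c(\cdot,z)$ and $c(\cdot,z')$ dominates the other, and the corresponding vector serves as $z''$. The same holds for the separable costs $(c_2(z)-c_1(x))^+$ of [6].

**Example 2.2 (Bottleneck costs).** Let $\mathcal Z$ be a product of $d$ subsets of $\mathbb R$, and let $c(x,z)=\max_i c_i(x,z_i)$, where each $c_i\ge0$ is non-decreasing in $z_i$. This describes a borrower who waits while several parts of her record improve in parallel. Take $z''$ to be the coordinatewise maximum of $z$ and $z'$.

**Example 2.3 (Metric costs with a fee).** Let $\rho\geq0$ be a cost on $\mathcal X\times\mathcal X$ that vanishes on the diagonal and satisfies the triangle inequality. Suppose the institution can also observe a fee $s\ge0$ that costs everyone the same. Then $\mathcal Z=\mathcal X\times[0,\infty)$ and $c(x,(x',s))=\rho(x,x')+s$. Take $z''=(x,t)$ with $t=\max\{c(x,z),c(x,z')\}$. We have $c(w,z'')\ge\rho(w,x)+c(x,z)\ge c(w,z)$, and likewise for $z'$.

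One of our statements needs a technical condition on infinite spaces. Call $c$ *regular* if there is a countable $\mathcal Z_0\subseteq\mathcal Z$ with the following property: for all $w,x\in\mathcal X$ and $t>0$, if some $z$ satisfies $c(x,z)\le t$ and $c(w,z)>1$, then some $z\in\mathcal Z_0$ does.

Regularity is automatic if $\mathcal X$ or $\mathcal Z$ is countable. It also holds if $\mathcal Z$ is a product of intervals and the functions $c(x,\cdot)$ are continuous and either all non-decreasing or all convex. In the first case, round $z$ down slightly. In the second, move $z$ slightly toward a zero-cost vector of $x$, which makes both inequalities strict.

## 3 Institutional Utility Versus Social Burden for General Costs

In this section, we bound the loss of every classifier by the value of a matching problem. For conjunctive costs, we show that the bound is exact and that efficient classifiers are ordered. We then show how to compute them.

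### 3.1 Exact Trade-Off

A *partial matching* of two measures is a measure on the product space whose marginals are at most the two given measures.

**Definition 3.1 (Shadowing).** Type $w$ *shadows* $(x,t)$ if every $z$ with $c(x,z)\le t$ has $c(w,z)\le1$. Let $S$ be the set of such triples $(w,x,t)$. Let $T(\lambda)$ be the supremum of the total mass of partial matchings of $\mu_-$ and $\nu_\lambda$ that are concentrated on a measurable subset of $S$.

For a norm cost on $\mathbb R^d$, for example, $w$ shadows $(x,t)$ exactly when $\|w-x\|+t\le1$.

We first show that conjunctive costs allow classifiers to be combined.

**Lemma 3.1.** *If $c$ is conjunctive and $f,g$ are classifiers, then there are classifiers with individual burdens $\min\{b_f,b_g\}$ and $\max\{b_f,b_g\}$.*

*Proof.* For the minimum, accept every vector accepted by $f$ or by $g$.

For the maximum, let $m=\max\{b_f,b_g\}$, and accept a vector if it costs every type $w$ at least $m(w)$. The resulting burden is at least $m$. Given $x$, let $z$ and $z'$ be her cheapest vectors accepted by $f$ and by $g$. The vector $z''$ of Definition 2.2 satisfies $c(w,z'')\ge m(w)$ for all $w$, so it is accepted. It costs $x$ exactly $m(x)$. ∎

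**Theorem 3.1.**

*(a) For every cost function, every classifier $f$ and every $\lambda>0$, we have $\mathcal L_\lambda(f)\ge T(\lambda)$.*

*If the cost is conjunctive, then the following also hold.*

*(b) If the cost is regular, then $\inf_f\mathcal L_\lambda(f)=T(\lambda)$ for every $\lambda>0$.*

*(c) Let $\lambda<\lambda'$. If $f$ is $\lambda$-efficient and $g$ is $\lambda'$-efficient, then $b_f\ge b_g$ almost everywhere and $\mathcal U_\Delta(f)\ge\mathcal U_\Delta(g)$. More generally, if $f$ and $g$ minimize their respective losses to within $\varepsilon$, then*
$$\mathbb E[(b_g-b_f)^+\mid Y=1]\le\frac{2\varepsilon}{p(\lambda'-\lambda)}.$$

*(d) If $f$ is Stackelberg and $g$ is Pareto-optimal, then $b_f\ge b_g$ almost everywhere.*

*Proof.* (a) If $w$ shadows $(x,t)$ and $b_f(x)\le t$, then $w$ can afford the cheapest accepted vector of $x$. Hence every triple in $S$ satisfies $b_f(w)\le1$ or $b_f(x)>t$. The mass of a partial matching concentrated on $S$ is therefore at most the right side of (1).

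(b) List $\mathcal Z_0$ as $z_1,z_2,\dots$, with repetitions if it is finite. For each $n$, define
$$I_n(w)=\{j\le n:c(w,z_j)>1\},\qquad J_n(x,t)=\{j\le n:c(x,z_j)\le t\}.$$
Let $S_n$ be the set of triples with $I_n(w)\cap J_n(x,t)=\emptyset$. By regularity, $S_n$ decreases to $S$.

Form a bipartite graph with one left node and one right node for each subset of $[n]$. The left node $I$ has weight $\mu_-(I_n=I)$, the right node $J$ has weight $\nu_\lambda(J_n=J)$, and they are adjacent if $I\cap J=\emptyset$. Let $T_n\le1$ be the minimum weight of a vertex cover. By the max-flow min-cut theorem, there is a flow of value $T_n$ along the edges that respects the node weights.

Fix a minimum cover, and let $\mathcal R$ be the set of left nodes outside it. The right node $[n]$ has infinite weight and is adjacent to the left node $\emptyset$, so $\emptyset\notin\mathcal R$. Applying Lemma 3.1 repeatedly to the classifiers that accept a single $z_j$, we obtain a classifier $f_n$ with
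$$b_{f_n}(x)=\max_{I\in\mathcal R}\ \min_{j\in I}\ c(x,z_j).$$
If $\mathcal R$ is empty, we let $f_n$ accept everything, so that $b_{f_n}=0$.

If $I_n(w)\in\mathcal R$, then $b_{f_n}(w)>1$. Thus the first term of (1) is at most the weight of the left nodes in the cover. If $b_{f_n}(x)>t$, then some $I\in\mathcal R$ is disjoint from $J_n(x,t)$, so $J_n(x,t)$ lies in the cover. Thus the second term is at most the weight of the right nodes in the cover. It follows that
$$\inf_f\mathcal L_\lambda(f)\le\mathcal L_\lambda(f_n)\le T_n.$$

Now spread the flow on each edge $(I,J)$ according to the product of the normalized restrictions of $\mu_-$ and $\nu_\lambda$ to the corresponding cells. By integrability of the costs, only the cell $J=[n]$ has infinite measure. For that cell, use a subset of finite measure at least $1$. This yields a partial matching $\gamma_n$ of mass $T_n$ concentrated on $S_n$.

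If $\mathcal Z$ is finite, then $S_n=S$ for large $n$, and so $\inf_nT_n\le T(\lambda)$. Appendix A proves the same inequality in general by passing to the limit. Together with (a), this proves (b).

(c) Let $h^-$ and $h^+$ be classifiers with burdens $\min\{b_f,b_g\}$ and $\max\{b_f,b_g\}$. Put $\delta=\mathbb E[(b_g-b_f)^+\mid Y=1]$. At each $x$, the burdens of $h^-,h^+$ are those of $f,g$ in some order. Therefore
$$\mathcal B_+(h^+)-\mathcal B_+(f)=\mathcal B_+(g)-\mathcal B_+(h^-)=\delta,$$
$$\mathcal U_\Delta(h^+)-\mathcal U_\Delta(f)=\mathcal U_\Delta(g)-\mathcal U_\Delta(h^-)=:\eta.$$
Comparing $f$ with $h^+$ gives $\eta\le\lambda p\delta+\varepsilon$. Comparing $g$ with $h^-$ gives $\eta\ge\lambda'p\delta-\varepsilon$. These imply the stated bound on $\delta$.

For $\varepsilon=0$ we get $\delta=0$, so $b_f\ge b_g$ almost everywhere because $\ell>0$. The inequality $\mathcal L_\lambda(f)\le\mathcal L_\lambda(g)$ then gives $\mathcal U_\Delta(f)\ge\mathcal U_\Delta(g)$.

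(d) Define $h^\pm$, $\delta$ and $\eta$ as in (c). Since $f$ is Stackelberg, $\eta\le0$. Thus $h^-$ is at least as accurate as $g$, and its social burden is lower by $\delta$. Pareto-optimality of $g$ forces $\delta=0$. ∎

Rearranging part (a) gives the burden that a given accuracy requires.

**Corollary 3.1.** *For every cost function and every classifier,*
$$\mathcal B_+(f)\ge\sup_{\lambda>0}\frac{\mathcal U_\Delta(f)-\mathcal U^*+T(\lambda)}{\lambda p}.$$
*For regular conjunctive costs, none of the constants $T(\lambda)$ can be increased.*

For outcome monotonic costs, parts (c) and (d) describe the frontier found in [12], along which a threshold rises to its Stackelberg value. Theorem 3.1 shows that this ordering requires neither one-dimensional features nor any relation between costs and labels.

### 3.2 Computing a Concrete Trade-Off

Suppose that $\mathcal Z$ is finite and there are $n$ types. Define the *separation cost*
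$$k(w,x)=\min\{c(x,z):c(w,z)>1\},$$
with $\min\emptyset=\infty$. Then $w$ shadows $(x,t)$ exactly when $t<k(w,x)$. These numbers determine a score that takes over the role of the outcome likelihood.

**Theorem 3.2.** *Let $c$ be conjunctive. Given the population and the separation costs, one can compute numbers $\lambda_w\in[0,\infty]$ in $\mathrm{poly}(n)$ arithmetic operations such that the score*
$$s(z)=\max\{\lambda_w:c(w,z)\le1\}\qquad(\max\emptyset=0)$$
*makes $\mathbb I\{s(z)\le\lambda\}$ a $\lambda$-efficient classifier for every $\lambda>0$.*

*Proof.* Let $R$ be a set of types $w$ with $k(w,\cdot)$ finite. Let $f_R$ accept the vectors that cost every $w\in R$ more than $1$. Then
$$b_{f_R}(x)=\max_{w\in R}k(w,x).$$
The lower bound is immediate. For the upper bound, combine the minimizers defining $k(w,x)$ by repeated use of Definition 2.2.

For each $x$, the values $k(\cdot,x)$ cut $(0,\infty)$ into at most $n+1$ intervals on which shadowing is constant. Form a bipartite graph with types on the left, weighted by $\mu_-$, and type–interval pairs on the right, weighted by $\nu_\lambda$. The edges are given by shadowing. A type with infinite separation costs is adjacent to a node of infinite weight, so it belongs to every minimum cover.

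Let $R$ be the set of types outside a minimum cover. Each $w\in R$ is rejected by $f_R$. Each $(x,t)$ with $b_{f_R}(x)>t$ is shadowed by a member of $R$, so its node is in the cover. By (1), $\mathcal L_\lambda(f_R)$ is at most the weight of the cover. This weight equals the maximum flow, which is at most $T(\lambda)$. Hence $f_R$ is $\lambda$-efficient by Theorem 3.1(a).

Set aside the types with infinite separation costs and delete the unbounded intervals, which are now isolated. In the remaining flow network, only the arcs into the sink depend on $\lambda$, and their capacities are affine and non-decreasing. For such networks, Gallo, Grigoriadis and Tarjan [4] compute in strongly polynomial time a family of minimum cuts, one for each $\lambda$, whose source sides shrink as $\lambda$ grows. The set $R$ consists of the types on the source side.

Let $\lambda_w$ be the weight at which $w$ leaves that side, with $\lambda_w=0$ if it is never there. Then $R=\{w:\lambda_w>\lambda\}$ is optimal between breakpoints, and also at breakpoints by continuity. Finally, $f_R(z)=1$ exactly when $s(z)\le\lambda$. ∎

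For bottleneck costs, $k(w,x)$ is the minimum of $c_i(x,v)$ over features $i$ and levels $v$ with $c_i(w,v)>1$. The running time is thus polynomial in the number of features, although $\mathcal Z$ is exponentially large.

## 4 Subpopulations with Different Costs

Milli et al. model a disadvantaged group by multiplying its costs by a constant. Say that a population is *built from $c$* if each of its types has the cost function $\kappa\,c(x,\cdot)$ for some $x\in\mathcal X$ and $\kappa>0$. Such rescaling preserves Definition 2.2, so Theorem 3.1 applies to these populations.

**Corollary 4.1.** *Let $f,g$ be efficient classifiers as in Theorem 3.1(c), or classifiers as in Theorem 3.1(d). Every subpopulation has at least as much social burden under $f$ as under $g$. If the positive members of groups $a$ and $b$ differ only in that $b$ pays $\kappa>1$ times as much, then the gap between their burdens is also at least as large under $f$.*

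*Proof.* For the first claim, integrate $b_f\ge b_g$. For the second, the gap equals $\kappa-1$ times the burden of group $a$, as observed in [12]. ∎

We now show that, once groups may differ in this way, our assumption on costs cannot be weakened.

**Theorem 4.1.** *Let $\mathcal Z$ be finite. If $c$ is not conjunctive, then there is a finite population built from $c$ in which parts (b), (c) and (d) of Theorem 3.1 all fail. Thus each part holds for all finite populations built from $c$ if and only if $c$ is conjunctive.*

*Proof.* Let $x_0,z,z'$ violate Definition 2.2. Put $m(w)=\max\{c(w,z),c(w,z')\}$ and
$$F=\{v\in\mathcal Z:c(x_0,v)\le m(x_0)\},\qquad N_w=\{v\in\mathcal Z:c(w,v)<m(w)\}.$$
The violation says that the sets $N_w$ cover $F$. No single $N_w$ covers $F$, since $F$ contains both $z$ and $z'$ while $N_w$ misses one of them. Choose a minimal subcover $N_{w_1},\dots,N_{w_r}$. Then $r\ge2$ and each $m(w_i)>0$.

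The population consists of separate rescaled copies of $x_0,w_1,\dots,w_r$. Since $\mathcal Z$ is finite, we can choose the multipliers so that the vectors of cost at most $1$ form exactly $F$ for $x_0$ and exactly $N_{w_i}$ for $w_i$.

We use unnormalized masses, which scales (1) and $T(\lambda)$ by a common factor. Type $x_0$ has mass $3$, all positive. Type $w_i$ has positive mass $a_i>0$ and negative mass $a_i+n_i$. Hence $\mu_+(x_0)=3$, $\mu_-(w_i)=n_i$ and $P_+(w_i)=a_i$.

Say that a classifier errs on $x_0$ if it rejects her, and on $w_i$ if it accepts her. Every classifier errs on some type, because the sets $N_{w_i}$ cover $F$. For $i=1,2$, let $\mathcal F_i$ be the set of classifiers that err only on $w_i$. By minimality of the cover, some vector of $F$ lies outside all $N_{w_j}$ with $j\ne i$. Accepting only that vector shows that $\mathcal F_i$ is nonempty.

Let $B_i=\min_{f\in\mathcal F_i}\int b_f\,dP_+$. The burden of $w_1$ is at most $1$ on $\mathcal F_1$ and exceeds $1$ on $\mathcal F_2$. Both sets are finite, so with the other $a_i$ fixed we have $B_1\ne B_2$ for all but finitely many $a_1$. Fix such a choice. After exchanging the two indices if necessary, $D=B_1-B_2>0$.

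For a small $\varepsilon>0$, set
$$n_1=1,\qquad n_2=1+2\varepsilon D,\qquad n_i=3\ \ (i\ge3).$$
Every classifier outside $\mathcal F_1\cup\mathcal F_2$ has regret at least $2$. The least losses within $\mathcal F_1$ and $\mathcal F_2$ are, respectively,
$$1+\lambda B_1\qquad\text{and}\qquad1+2\varepsilon D+\lambda B_2.$$
For small $\varepsilon$, an $\varepsilon$-efficient classifier $f$ therefore lies in $\mathcal F_1$, and a $3\varepsilon$-efficient classifier $g$ lies in $\mathcal F_2$. Moreover, $f$ is Stackelberg and $g$ is Pareto-optimal. Since $b_f(w_1)\le1<b_g(w_1)$, parts (c) and (d) fail.

Finally, each $w_i$ is unable to afford some vector in $F$. She therefore shadows neither $(x_0,1)$ nor any pair $(x,t)$ with $t\ge C$, where $C$ is the largest rescaled cost. Consequently $T(\lambda)\le\lambda C(3+\sum_ia_i)$, whereas every classifier has loss at least $1$. Part (b) fails for small $\lambda$. ∎

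For example, the additive cost $\sum_i(z_i-x_i)^+$ on $\{0,1\}^2$ is not conjunctive, as $x_0=(0,0)$, $z=(1,0)$ and $z'=(0,1)$ show. It becomes conjunctive when a fee is available.

## 5 Randomized Classifiers

A randomized classifier $f:\mathcal Z\to[0,1]$ specifies an acceptance probability. Type $x$ chooses a vector $\Delta(x)$ maximizing $f(z)-c(x,z)$. As is standard in Stackelberg games, she follows the institution's recommendation when indifferent. We consider pairs $(f,\Delta)$ for which
$$q(x)=f(\Delta(x))\qquad\text{and}\qquad e(x)=c(x,\Delta(x))$$
are measurable.

Certain acceptance may now be unavailable. We therefore follow [2] and measure what positive individuals actually spend, calling $\int e\,dP_+$ the *expenditure*. The loss is the regret plus $\lambda$ times the expenditure:
$$\widetilde{\mathcal L}_\lambda=\int q\,d\mu_-+\int(1-q)\,d\mu_++\lambda\int e\,dP_+.$$

In this section, $\mathcal X\subseteq\mathcal Z$ is a Polish space and $c$ is defined on $\mathcal Z\times\mathcal Z$. We assume that $c$ vanishes on the diagonal, satisfies the triangle inequality, and is continuous on $\mathcal X\times\mathcal X$.

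**Definition 5.1 (Headroom).** There is *headroom* if for every $x$ with $\ell(x)>\frac12$ and every $t\in[0,1]$, some $z$ satisfies $c(x,z)=t$ and $c(w,z)=c(w,x)+t$ for all $w$ with $\ell(w)<\frac12$.

**Example 5.1 (Fees).** In Example 2.3, identify $x$ with $(x,0)$ and set $c((x,s),(x',s'))=\rho(x,x')+(s'-s)^+$. The vector $z=(x,t)$ provides headroom for every $\ell$.

**Example 5.2 (Linear bottleneck costs).** Let $\mathcal Z=\mathbb R^d$ and $c(x,z)=\max_i\alpha_i(z_i-x_i)^+$ with $\alpha_i>0$. Suppose $\ell$ is non-decreasing in each feature. If $\ell(w)<\ell(x)$, then $w_i<x_i$ for some $i$. Hence the vector with coordinates $z_i=x_i+t/\alpha_i$ provides headroom.

Define the measure $m_\lambda=\min\{(2\ell-1)^+,\lambda\ell\}\,P$, and let
$$W(\lambda)=\sup_\gamma\int(1-c(w,x))^+\,d\gamma(w,x),$$
where $\gamma$ ranges over partial matchings of $\mu_-$ and $m_\lambda$.

**Theorem 5.1.** *Every randomized classifier satisfies $\widetilde{\mathcal L}_\lambda\ge W(\lambda)$. If there is headroom, or if $\lambda\ge1$, then*
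$$\inf\widetilde{\mathcal L}_\lambda=W(\lambda).$$
*In these cases, the infimum is approached by classifiers under which every type with $(2-\lambda)\ell(x)>1$ is accepted with certainty and no other type changes her features.*

*Proof.* Let $u=q-e\in[0,1]$ be the individual's payoff. Type $w$ can present $\Delta(x)$, so the triangle inequality gives $u(w)\ge u(x)-c(w,x)$. Thus
$$u(w)+1-u(x)\ge(1-c(w,x))^+.$$
We have $q\ge u$ and $1-u=(1-q)+e$, and $m_\lambda$ is at most both $\mu_+$ and $\lambda P_+$. Hence, for every partial matching $\gamma$,
$$\widetilde{\mathcal L}_\lambda\ge\int u\,d\mu_-+\int(1-u)\,dm_\lambda\ge\int(1-c)^+\,d\gamma.\tag{2}$$

For the converse we use Kantorovich duality [20, Theorem 5.10]. For two measures of equal finite mass on a Polish space and a bounded continuous function $G$, the supremum of $\int G$ over couplings equals the infimum of $\int\varphi_0+\int\psi_0$ over bounded continuous functions with $\varphi_0(w)+\psi_0(x)\ge G(w,x)$.

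Add an isolated point $*$ to $\mathcal X$. Set $G=(1-c)^+$ on $\mathcal X\times\mathcal X$ and $G=0$ elsewhere. Apply the duality to $\mu_-+m_\lambda(\mathcal X)\delta_*$ and $m_\lambda+\mu_-(\mathcal X)\delta_*$, noting that every coupling restricts to a partial matching. Take an $\varepsilon$-optimal pair, and put $\varphi=\varphi_0+\psi_0(*)$ and $\psi=\psi_0+\varphi_0(*)$. The constraints involving $*$ give $\varphi,\psi\ge0$ and $\varphi_0(*)+\psi_0(*)\ge0$. Therefore
$$\varphi(w)+\psi(x)\ge1-c(w,x),\qquad\int\varphi\,d\mu_-+\int\psi\,dm_\lambda\le W(\lambda)+\varepsilon.$$

Define
$$f(z)=\min\Big\{1,\ \inf_{w:\ell(w)<1/2}\big[\varphi(w)+c(w,z)\big]\Big\}.$$
The triangle inequality gives $f(z)-f(x)\le c(x,z)$. So $f$ is continuous on $\mathcal X$, and staying put is a best response for every type. Also, $f\le\varphi$ on $\{\ell<\frac12\}$ and $1-f\le\psi$ on $\mathcal X$.

Let $H=\{x:(2-\lambda)\ell(x)>1\}$, which is empty if $\lambda\ge1$. For $x\in H$, take the vector $z$ of Definition 5.1 with $t=1-f(x)$. Then $f(z)=1$ and $f(z)-c(x,z)=f(x)$, so $z$ is also a best response. Recommend it to $x$, and recommend that all types outside $H$ stay put. Since $m_\lambda$ equals $\lambda P_+$ on $H$ and $\mu_+$ elsewhere,
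$$\widetilde{\mathcal L}_\lambda=\int f\,d\mu_-+\int(1-f)\,dm_\lambda\le W(\lambda)+\varepsilon.\qquad∎$$

The credit model of [12] uses a bounded score and therefore lacks headroom. One additional atom makes the formula exact there too.

**Corollary 5.1.** *Let $\mathcal X=\mathcal Z=[0,M]$ and $c(x,z)=\alpha(z-x)^+$ with $\alpha>0$, and let $\ell$ be non-decreasing. Then $\inf\widetilde{\mathcal L}_\lambda$ is given by the formula for $W(\lambda)$ with $m_\lambda$ replaced by $m_\lambda+\theta\delta_M$, where $\theta=\mu_+(\mathcal X)-m_\lambda(\mathcal X)$.*

*Proof.* Type $M$ can present any score for free, so $q(x)\le u(M)$ for all $x$. The term $\int(1-q)\,d(\mu_+-m_\lambda)$ discarded in (2) is thus at least $\theta(1-u(M))$. Retaining it proves the lower bound.

For the upper bound, construct $f$ as before from the modified measure. To the right of any $x\in H$, it rises with slope $\alpha$ until it reaches $1$ or the interval ends. Thus $x$ has a best response with $q(x)=f(M)$ and $e(x)=f(M)-f(x)$. With all other types staying put, the loss is
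$$\int f\,d\mu_-+\int(1-f)\,dm_\lambda+\theta(1-f(M)),$$
and the same dual bound applies. ∎

## 6 Case Studies

### 6.1 Two Features

Let $\mathcal Z=\{0,\dots,4\}^2$ and $c(x,z)=\frac23\max_i(z_i-x_i)^+$. Consider the following twenty people.

| Type | Features | Positive | Negative |
|---|---|---|---|
| $w_1$ | $(2,0)$ | 1 | 5 |
| $x_1$ | $(3,0)$ | 1 | 0 |
| $w_2$ | $(0,2)$ | 3 | 9 |
| $x_2$ | $(0,3)$ | 1 | 0 |

Measure burden in units of $\frac23$. Then $k(w_i,x_i)=1$ and $k(w_i,w_i)=2$, and the other separation costs from $w_i$ are zero. A classifier that rejects exactly the subset $R$ of $\{w_1,w_2\}$ is weakly dominated by the classifier $f_R$ of Section 3.2.

| $R$ | Correctly classified | Total burden of positives |
|---|---|---|
| $\emptyset$ | 6 | 0 |
| $\{w_1\}$ | 10 | 3 |
| $\{w_2\}$ | 12 | 7 |
| $\{w_1,w_2\}$ | 16 | 10 |

All four classifiers are Pareto-optimal. The first, second and fourth are efficient and ordered, while the second and third have incomparable individual burdens. Thus Theorem 3.1(c) cannot be extended to all pairs of Pareto-optimal classifiers.

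The rule that accepts when some feature is at least $3$ is optimal in the absence of gaming. Under gaming, it classifies 6 people correctly and imposes burden 4, so $f_{\{w_1\}}$ beats it on both counts. In one dimension, improving on the non-strategic optimum always raises social burden [12, Corollary 3.1]. With two features this is false, which is why Theorem 3.1 concerns the frontier.

### 6.2 The Price of Full Accuracy

Let $X$ be uniform on $[0,1]$, with $\ell(x)=x$, $\mathcal Z=\mathbb R$ and $c(x,z)=4(z-x)^+$. The threshold $\frac34$ has zero regret and expenditure $C_0=\int_{1/2}^{3/4}x(3-4x)\,dx$. We ask how much expenditure can be saved by allowing a small regret $\varepsilon$.

A deterministic classifier is equivalent to a threshold. For $|s|\le\frac14$, the threshold $\frac34-s$ has regret $s^2$ and expenditure $C_0-s/8$. The best deterministic saving is therefore $\sqrt\varepsilon/8$.

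Now take $f(z)=\min\{1,4(z-\frac12+s)^+\}$ for small $s>0$. Types above $\frac12$ buy certain acceptance, and the others stay put. The regret is $4s^3/3$, and the saving is
$$\int_{1/2}^{3/4}x\min\{4s,3-4x\}\,dx=\Theta(s).$$
Randomization therefore saves order $\varepsilon^{1/3}$.

Theorem 5.1 shows that this exponent is optimal. For small $\lambda$, the interval $[\frac12-\sqrt\lambda,\frac12]$ has $\mu_-$-mass $\lambda$, so all of $m_\lambda$ can be matched into it. Each matched pair satisfies $(1-c(w,x))^+\ge(3-4x)^+-4\sqrt\lambda$. On $(\frac12,1]$, the measures $m_\lambda$ and $\lambda P_+$ agree outside an interval of length $O(\lambda)$. Hence
$$W(\lambda)\ge\lambda C_0-O(\lambda^{3/2}).$$
A classifier with regret at most $\varepsilon$ thus has expenditure at least $C_0-\varepsilon/\lambda-O(\sqrt\lambda)$. Taking $\lambda=\varepsilon^{2/3}$ bounds the saving by $O(\varepsilon^{1/3})$.

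## 7 Related Work

*Strategic classification.* Hardt et al. [6] give efficient algorithms for separable costs and show that maximizing accuracy is NP-hard for general metrics. Milli et al. [12] introduced social burden and proved the trade-off that we extend. Jagadeesan et al. [7] compare burden across models of individual behavior, and Keswani and Celis [10] construct classifiers with small gaps in burden between groups. Our work concerns the frontier over all classifiers and the costs for which it is ordered.

*Randomization.* Braverman and Garg [2], using a slightly different response rule, show that some optimal classifier induces no manipulation when $\lambda\ge1$. Passing from a classifier to the Lipschitz payoff $u$ is their idea, and the structural part of Theorem 5.1 for $\lambda\ge1$ is essentially their theorem.

For one-dimensional scores, Perez-Richet and Skreta show that optimal rules can have high types falsify while low types receive a lottery [13, 15]. They also use transport duality to design rules under which nobody falsifies [14]. Our construction draws on both ideas. Li and Qiu [11] weigh allocative efficiency against the utilities of competing agents with one-dimensional types and linear costs. Theorem 5.1 adds a formula that holds in any dimension and for every weight, with manipulation permitted.

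*Evidence and network flows.* Conjunctivity is an analogue, for costly features, of the normality condition for hard evidence [3]. Kephart and Conitzer [9] give related conditions for the revelation principle under reporting costs. When every message is either free or impossible, Glazer and Rubinstein [5] characterize optimal rules by covering constraints, and Sher [17] and Zhang et al. [21] give reductions to maximum flow and minimum cut. Individuals pay nothing in those models. We adapt the flow approach by matching types to type–budget pairs, which brings social burden into the same problem as accuracy.

Transport bounds on adversarial risk appear in [1, 16]. The comparison in Theorem 3.1(c) is the lattice argument of Topkis [19], and the appendix follows the usual compactness proof of Strassen's theorem [18].

## 8 Discussion of the Assumptions

The function $T$ determines the convex envelope of the achievable pairs of regret and burden. As Section 6.1 shows, some Pareto-optimal classifiers lie off this envelope. Parts (a) and (d) of Theorem 3.1 apply to them, but we do not characterize them.

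For costs that are not conjunctive, including Euclidean distance without a fee, our deterministic result is a lower bound only. On finite feature spaces, Theorem 4.1 shows that exactness and ordering can both fail. For randomized classifiers with $\lambda<1$, exactness relies on recommended tie-breaking and on either headroom or the setting of Corollary 5.1. We leave the randomized frontier for general nonlinear costs open.

## Appendix A: The Limit in Theorem 3.1(b)

We show that $T(\lambda)\ge\inf_nT_n$. Since $\nu_\lambda$ is infinite, we first confine most of each matching $\gamma_n$ to a fixed set of finite measure.

Let $A_m=\{w:I_m(w)\ne\emptyset\}$ and $E=\mathcal X\setminus\bigcup_mA_m$. By regularity, every type in $E$ shadows every pair. Fix $\varepsilon>0$, and choose $m$ such that $\mu_-(\mathcal X\setminus(A_m\cup E))\le\varepsilon$.

For $n\ge m$, let $\gamma_n'$ be the restriction of $\gamma_n$ to $\{w\in A_m\}$. Its mass is at least $T_n-\mu_-(E)-\varepsilon$. If $w\in A_m$ and $(w,x,t)\in S_n$, then $J_m(x,t)\ne[m]$. The second marginal of $\gamma_n'$ is therefore concentrated on
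$$D=\Big\{(x,t):t<\max_{j\le m}c(x,z_j)\Big\}.$$
Integrability of the costs gives $\nu_\lambda(D)<\infty$.

Given countably many Borel subsets of a standard Borel space, there is a Polish topology with the same Borel sets in which all of them are both open and closed [8, Section 13.A]. Apply this to the sets $\{w:c(w,z_j)>1\}$ in $\mathcal X$, and separately to the sets $\{(x,t):c(x,z_j)\le t\}$ in $\mathcal X\times(0,\infty)$. Each $S_n$ is then closed in the product topology.

The marginals of $\gamma_n'$ are bounded by the finite measures $\mu_-|_{A_m}$ and $\nu_\lambda|_D$, so the sequence is tight. By Prokhorov's theorem, a subsequence converges weakly to a measure $\gamma$. Testing against non-negative bounded continuous functions shows that $\gamma$ satisfies the same marginal bounds and has mass at least $\inf_nT_n-\mu_-(E)-\varepsilon$.

For each fixed $r$, the open complement of $S_r$ has $\gamma_n'$-measure zero for all large $n$. It therefore has $\gamma$-measure zero. Thus $\gamma$ is concentrated on $\bigcap_rS_r=S$.

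Finally, choose a set $D'$ disjoint from $D$ with $1\le\nu_\lambda(D')<\infty$. Then
$$\gamma+\frac{\mu_-|_E\otimes\nu_\lambda|_{D'}}{\nu_\lambda(D')}$$
is a partial matching concentrated on $S$, with mass at least $\inf_nT_n-\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎
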